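# A SHORT PROOF FOR SEMI-PARAMETRIC CONTEXTUAL PRICING WITH GENERAL SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider contextual pricing with binary feedback, where a customer's valuation is a linear function of a $d$-dimensional context plus noise with an unknown $\beta$-Hölder tail function. Han et al. (2026) proved that, under strong uni-modality of the revenue, regret $\tilde{\mathcal O}(d^4T^{\frac{\beta+1}{2\beta+1}}+\mathrm{Poly}(d^\beta))$ is attainable for every $\beta\ge1$. We give a short, self-contained proof of this guarantee by means of a simpler policy. The policy forecasts demand by exponential weights and perturbs the greedy price by a jump with inverse-cube density. One elementary inequality then converts its forecast error into regret. The proof needs no pilot estimator, confidence bound or concentration inequality. It gives the sharper bound $\mathcal O\big((T^{\frac{\beta+1}{2\beta+1}}+\sqrt{dT})\log T\big)$ and allows arbitrary bounded contexts.

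## 1 INTRODUCTION

A seller who does not know the demand curve must learn it from the same prices that earn her revenue (Kleinberg & Leighton, 2003). In the contextual version of this problem, she also sees a feature vector $\mathsf c_t\in\mathbb R^d$ before quoting the price $p_t$. A widely used model takes the purchase probability to be $g(p_t-\mathsf c_t^\top\theta_*)$, where neither the vector $\theta_*$ nor the function $g$ is known.

The attainable regret depends on the smoothness $\beta$ of $g$. Tullii et al. (2024) obtained $\tilde{\mathcal O}(T^{2/3})$ for $\beta=1$, and Wang & Chen (2025) obtained $\tilde{\mathcal O}(T^{3/5})$ for $\beta=2$ under strong uni-modality. The main theorem of Han et al. (2026, Theorem 13) covers all $\beta\ge1$. For strongly uni-modal revenue and i.i.d. non-degenerate contexts, it provides a policy, called LPSP, with

$$
\mathrm{Regret}(T)\lesssim d^4\log^{5/2}(T)\,T^{\frac{\beta+1}{2\beta+1}}+\mathrm{Poly}(d^\beta,\log T).\tag{1}
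$$

Two later works reach this exponent or a better one by other routes. Gong et al. (2026) attain it without uni-modality. Fan et al. (2026) keep uni-modality and obtain the minimax exponent $\frac{2\beta-1}{4\beta-3}$ for $\beta\ge2$. All three proofs first estimate the index $\mathsf c_t^\top\theta_*$ by a pilot procedure. They then sort the observations into bins and control the effect of the pilot error on a learning procedure in each bin. Table 1 lists the tools involved.

| Result | Regret, up to logarithms | Conditions | Main tools |
|---|---|---|---|
| Han et al. (2026), $\beta\ge1$ | $d^4T^{\frac{\beta+1}{2\beta+1}}+\mathrm{Poly}(d^\beta)$ | (A)(B)$^\dagger$ | Pilot, constrained least squares, Hanson–Wright and matrix concentration, forced exploration, policy improvement oracle |
| Fan et al. (2026), $\beta\ge2$ | $T^{\frac{2\beta-1}{4\beta-3}}+\sqrt{dT}$ | (A)(C) | Adaptive pilot, regularity of the optimal price map, localization, bandit convex optimization |
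| Gong et al. (2026), $\beta\ge1$ | $T^{\frac{\beta+1}{2\beta+1}}$ for fixed $d$ | (C) | Adaptive pilot, corrected local polynomials, layered elimination, self-normalized concentration |
| **This work**, $\beta\ge1$ | $T^{\frac{\beta+1}{2\beta+1}}+\sqrt{dT}$ | (A) | Exponential weights on a finite net, a one-dimensional inequality |

Table 1: (A) Strong uni-modality. (B) I.i.d. non-degenerate contexts. (C) Centered noise and valuations within the price range.
$^\dagger$ The analysis of their pilot also uses an unbiasedness identity for uniform prices, which (C) supplies.

### Our contributions

**A Short Proof for All $\beta\ge1$.** We prove in Theorem 8 that (1) is attainable under the assumptions of Han et al. (2026). The proof has two independent parts. A standard forecaster has cumulative squared error $\tilde{\mathcal O}(T^{\frac1{2\beta+1}}+d)$ at the posted prices, however they are chosen. A suitable perturbation of the greedy price has regret of order $\sqrt{T\times\text{(that error)}}$, up to logarithms. Appendices B–D contain the whole argument and invoke no result from the pricing, bandit or statistics literature. Replacing LPSP by a new policy is part of the simplification, and we make no claim about LPSP itself.

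**Inverse-Cube Exploration.** The reduction from bandits to online regression is due to Foster & Rakhlin (2020), and our forecaster is classical. The step we contribute is Proposition 6, which carries out the reduction on a continuum of prices under strong uni-modality alone. It requires neither concavity of the true revenue nor any shape of the forecast. Appendix A discusses its antecedents.

**A Sharper Bound under Fewer Assumptions.** Relative to (1), the factor $d^4$ is replaced by an additive term $\sqrt{dT}$, the logarithm has power one, and the burn-in term disappears. Contexts may be degenerate or adaptively chosen. The policy does not need to know the Hölder constant or the curvature constants.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\log_+a:=\max\{\log a,0\}$, and $\mathrm{clip}(a)$ for the point of $[0,1]$ nearest to $a$. The symbols $\lesssim$ and $\mathcal O$ hide constants that depend only on the problem constants $\beta,L_g,V,\sigma_r,L_r$ of Section 2, and never on $d$ or $T$. These problem constants are also suppressed in (1). The symbol $\tilde{\mathcal O}$ additionally hides logarithms.

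## 2 PROBLEM FORMULATION

**Pricing with Linear Valuations.** In round $t=1,\dots,T$, the seller sees a context $\mathsf c_t\in\mathbb R^d$, chooses a price $p_t\in[0,p_{\max}]$, and observes $y_t=\mathbf 1\{\mathsf c_t^\top\theta_*+\xi_t\ge p_t\}$. The noise $\xi_t$ is independent of the past and of $(\mathsf c_t,p_t)$, and has tail function $g(z)=\mathbb P(\xi_t\ge z)$.

Put $x_t:=(\mathsf c_t,p_t)$, and let $\mathcal H_t$ be the $\sigma$-field generated by $(x_i,y_i)_{i<t}$ and $\mathsf c_t$. Our only use of the noise model is the identity

$$
\mathbb E[y_t\mid\mathcal H_t,p_t]=f_*(x_t),\qquad f_*(\mathsf c,p):=g(p-\mathsf c^\top\theta_*).\tag{2}
$$

The context $\mathsf c_t$ may depend on earlier rounds in any way. With $r(u,p):=p\,g(p-u)$, the regret is

$$
\mathrm{Regret}(T):=\mathbb E\sum_{t=1}^T\Big[\max_{p\in[0,p_{\max}]}r(\mathsf c_t^\top\theta_*,p)-r(\mathsf c_t^\top\theta_*,p_t)\Big].
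$$

**Assumptions.** Each of the following is implied by the assumption with the same number in Han et al. (2026).

**Assumption 1** (Boundedness)**.** *For known constants $C_{\mathsf c},C_\theta>0$, we have $\|\theta_*\|\le C_\theta$ and, almost surely, $\|\mathsf c_t\|\le C_{\mathsf c}$ for all $t$. We set $V:=C_{\mathsf c}C_\theta+p_{\max}$.*

**Assumption 2** (Hölder smoothness)**.** *Let $\beta\ge1$ and $\ell:=\lceil\beta\rceil-1$. The function $g:[-V,V]\to[0,1]$ has $\ell$ continuous derivatives, and its Taylor polynomial $Q_v$ of degree $\ell$ at $v$ satisfies*

$$
|g(z)-Q_v(z)|\le L_g|z-v|^\beta\qquad\text{for all }z,v\in[-V,V].
$$

**Assumption 3** (Strong uni-modality)**.** *There are constants $0<\sigma_r\le L_r$ such that, whenever $|u|\le C_{\mathsf c}C_\theta$, some $p^\star(u)\in[0,p_{\max}]$ satisfies*

$$
\frac{\sigma_r}2|p-p^\star(u)|^2\le r(u,p^\star(u))-r(u,p)\le\frac{L_r}2|p-p^\star(u)|^2\qquad\text{for all }p\in[0,p_{\max}].
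$$

Han et al. (2026) further assume that $p^\star(u)$ is interior, that the noise is bounded, and that the contexts are i.i.d. with a non-degenerate second moment (their Assumption 4). We use none of these conditions.

**Organization.** Section 3 describes the forecaster and Section 4 the exploration rule. Section 5 combines them and states the regret bound. The proofs follow in the same order in Appendices B, C and D.

## 3 SEMI-PARAMETRIC PREDICTION SUB-ROUTINE

### 3.1 A Finite Class of Demand Functions

We discretize $\theta_*$ and $g$ together. Set $M:=\lceil T^{\frac1{2\beta+1}}\rceil$ and $h:=2V/M$. For $j=0,\dots,M$, define knots and hat functions by

$$
z_j:=-V+jh,\qquad\psi_j(z):=\max\{1-|z-z_j|/h,\,0\}.
$$

The $\psi_j$ are continuous and nonnegative, and they sum to one on $[-V,V]$. Define the feature vector

$$
\phi(z):=\big(\psi_j(z)(z/V)^k\big)_{0\le j\le M,\ 0\le k\le\ell}\in\mathbb R^n,\qquad n:=(M+1)(\ell+1).
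$$

Let $\Theta$ be a maximal subset of $\{\theta:\|\theta\|\le C_\theta\}$ whose points are more than $C_\theta/T$ apart. Let $\mathcal W:=(T^{-1}\mathbb Z\cap[-T,T])^n$. Our candidate demand functions form the finite class

$$
\mathcal F:=\big\{(\mathsf c,p)\mapsto\mathrm{clip}\big(w^\top\phi(p-\mathsf c^\top\theta)\big):\ \theta\in\Theta,\ w\in\mathcal W\big\}.
$$

The next lemma is a crude form of the entropy bound of Kolmogorov & Tikhomirov (1959).

**Lemma 4.** *Let $T\ge2$. Then $\log|\mathcal F|\lesssim(M+d)\log T$. Under Assumptions 1 and 2, there are a constant $B=B(\beta,L_g,V)$, a point $\theta\in\Theta$ and a vector $w\in(T^{-1}\mathbb Z\cap[-B,B])^n$ such that*

$$
\big|w^\top\phi(p-\mathsf c^\top\theta)-f_*(\mathsf c,p)\big|^2\lesssim M/T\qquad\text{for all }\|\mathsf c\|\le C_{\mathsf c},\ p\in[0,p_{\max}].
$$

### 3.2 Exponentially Weighted Forecast

In round $t$ we forecast demand by the weighted average (Kivinen & Warmuth, 1999)

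$$
\widehat f_t:=\sum_{f\in\mathcal F}q_t(f)\,f,\qquad q_t(f):=\frac1{W_t}\exp\Big(-\frac12\sum_{i<t}(f(x_i)-y_i)^2\Big),\tag{3}
$$

where $W_t$ makes the weights sum to one. The function $\widehat f_t$ is continuous and takes values in $[0,1]$.

**Proposition 5.** *Suppose Assumptions 1 and 2 hold and $T\ge2$. Under any pricing policy,*

$$
\mathrm{Err}(T):=\mathbb E\sum_{t=1}^T\big(\widehat f_t(x_t)-f_*(x_t)\big)^2\lesssim(M+d)\log T.
$$

Proposition 5 controls the error only at the points actually visited. It does not assert that $\theta_*$ or $g$ is recovered, and the two need not even be identifiable. For this reason it requires no pilot and no condition on the design.

## 4 FROM PREDICTION ERROR TO REGRET

Given a center $\widehat p\in[0,p_{\max}]$ and a scale $s>0$, let $\pi_{\widehat p,s}$ be the distribution that has density

$$
\frac{s^2}{2|p-\widehat p|^3}\quad\text{on}\quad\{p\in[0,p_{\max}]:|p-\widehat p|\ge s\}\tag{4}
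$$

and puts its remaining mass at $\widehat p$. The density has total mass at most $\int_s^\infty s^2z^{-3}\,dz=\frac12$, so the atom has mass at least $\frac12$.

To draw from $\pi_{\widehat p,s}$, toss a fair coin. On heads, return $\widehat p$. On tails, form $\widehat p\pm s/\sqrt U$ with a fair sign and $U\sim\mathrm{Unif}(0,1)$. Return this point if it lies in $[0,p_{\max}]$, and $\widehat p$ otherwise.

**Proposition 6.** *Let $R,\widehat R:[0,p_{\max}]\to\mathbb R$ be measurable, and let $\widehat p$ maximize $\widehat R$. Suppose that, for some $p^\star\in[0,p_{\max}]$ and $0<\sigma_r\le L_r$,*

$$
\frac{\sigma_r}2|p-p^\star|^2\le R(p^\star)-R(p)\le\frac{L_r}2|p-p^\star|^2\qquad\text{for all }p\in[0,p_{\max}].\tag{5}
$$

*Then for every $s>0$, with $p\sim\pi_{\widehat p,s}$,*

$$
\mathbb E\big[R(p^\star)-R(p)\big]\le L_rs^2\Big(4+\log_+\frac{p_{\max}}s\Big)+\frac{64L_r^{3/2}}{\sigma_r^{5/2}s^2}\,\mathbb E\big[(\widehat R(p)-R(p))^2\big].
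$$

To see where the exponent in (4) comes from, suppose that $\widehat p$ is at distance $D\gg s$ from $p^\star$, so that it loses about $D^2$. There is an interval of length about $D$ next to $p^\star$ on which every price beats $\widehat p$ by about $D^2$. The forecast ranks none of these prices above $\widehat p$. Its squared error is therefore at least of order $D^4$, either at $\widehat p$ or throughout the interval. We visit the interval with probability about $s^2/D^2$, so the mean squared error is at least of order $s^2D^2$. This is $s^2$ times the loss, whatever the value of $D$.

**Remark 7** (No distribution shift)**.** *Both expectations in Proposition 6 are taken under the law of the price being posted. This is also the law under which Proposition 5 measures the error. The policy may therefore change in every round, and the stationary subroutine that Han et al. (2026) take from Wang & Chen (2025) is not needed.*

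## 5 THE ALGORITHM AND REGRET RESULTS

Algorithm 1 applies the exploration rule of Section 4 to the forecast of Section 3.

---

**Algorithm 1** Exponential-weights pricing with inverse-cube exploration

---

1. **Inputs:** $T,d,\beta,p_{\max},C_{\mathsf c},C_\theta$.
2. **Initialization:** form $M$ and $\mathcal F$ as in Section 3.1, and set $s:=((M+d)/T)^{1/4}$.
3. **For** $t=1,\dots,T$:
   - Observe $\mathsf c_t$ and compute $\widehat f_t$ by (3).
   - Let $\widehat p_t$ be the smallest maximizer of $p\,\widehat f_t(\mathsf c_t,p)$ over $[0,p_{\max}]$.
   - Post $p_t\sim\pi_{\widehat p_t,s}$, drawn with fresh randomness, and observe $y_t$.

---

**Theorem 8.** *Under Assumptions 1–3, for all $\beta\ge1$, $d\ge1$ and $T\ge2$, Algorithm 1 satisfies*

$$
\mathrm{Regret}(T)\lesssim\Big(T^{\frac{\beta+1}{2\beta+1}}+\sqrt{dT}\Big)\log T.
$$

*In particular, it satisfies (1).*

**On the Role of $d$.** The dimension enters the analysis only through $\log|\Theta|\le d\log(2T+1)$. This term is added to the entropy of the link function, so $d$ does not multiply the non-parametric rate. Fan et al. (2026) obtained such a separation for $\beta\ge2$ by a different argument.

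**On Computation.** Like (1), Theorem 8 is a statement about regret and not about running time. LPSP calls for global solutions of non-convex least-squares problems, while Algorithm 1 enumerates $\mathcal F$. Appendix E shows that the same bound holds if one enumerates only $\Theta$ and fits the link by ridge regression. The number of regressions is then polynomial in $T$ for fixed $d$, but still exponential in $d$.

**Beyond the Present Guarantee.** Our argument uses both inequalities in Assumption 3, so it does not recover the shape-free theorem of Gong et al. (2026). Nor does it give the smaller exponent of Fan et al. (2026) for $\beta>2$. We leave open whether those results have equally short proofs.

## REFERENCES

Naoki Abe and Philip M. Long. Associative reinforcement learning using linear probabilistic concepts. In *International Conference on Machine Learning*, 1999.

Katy S. Azoury and Manfred K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43(3):211–246, 2001.

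Jinzhi Bu, David Simchi-Levi, and Chonghuan Wang. Context-based dynamic pricing with partially linear demand model. In *Advances in Neural Information Processing Systems*, 2022.

Sébastien Bubeck, Ofer Dekel, Tomer Koren, and Yuval Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. In *Conference on Learning Theory*, 2015.

Sébastien Bubeck and Ronen Eldan. Multi-scale exploration of convex functions and bandit convex optimization. In *Conference on Learning Theory*, 2016.

Nicolò Cesa-Bianchi and Gábor Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Jinhang Chai, Yaqi Duan, Jianqing Fan, and Kaizheng Wang. Optimal semiparametric dynamic pricing with feature diversity. arXiv:2605.04207, 2026.

Arnoud V. den Boer and Bert Zwart. Simultaneously learning and optimizing using controlled variance pricing. *Management Science*, 60(3):770–783, 2014.

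Jianqing Fan, Yongyi Guo, and Mengxin Yu. Policy optimization using semiparametric models for dynamic pricing. *Journal of the American Statistical Association*, 119(545):552–564, 2024.

Yingying Fan, Yuxuan Han, Jinchi Lv, Xiaocong Xu, and Zhengyuan Zhou. Harnessing unimodality in semiparametric contextual pricing via oracle price map learning. arXiv:2605.15411, 2026.

Dylan J. Foster, Sham M. Kakade, Jian Qian, and Alexander Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

Dylan J. Foster and Alexander Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In *International Conference on Machine Learning*, 2020.

Xueping Gong, Zhuoluo Zhang, Zhaowei Miao, and Jiheng Zhang. Minimax-optimal semiparametric contextual dynamic pricing with multimodal revenue. arXiv:2608.03142, 2026.

Yuxuan Han, Xiaocong Xu, Yuxiao Wen, Yanjun Han, Ilan Lobel, and Zhengyuan Zhou. Semi-parametric contextual pricing with general smoothness. In *International Conference on Learning Representations*, 2026. Statement numbers refer to the review version.

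N. Bora Keskin and Assaf Zeevi. Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research*, 62(5):1142–1167, 2014.

Jyrki Kivinen and Manfred K. Warmuth. Averaging expert predictions. In *European Conference on Computational Learning Theory*, 1999.

Robert Kleinberg and Tom Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In *IEEE Symposium on Foundations of Computer Science*, 2003.

Andrey N. Kolmogorov and Vladimir M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14(2):3–86, 1959.

Matilde Tullii, Solenne Gaucher, Nadav Merlis, and Vianney Perchet. Improved algorithms for contextual dynamic pricing. In *Advances in Neural Information Processing Systems*, 2024.

Vladimir Vovk. Competitive on-line statistics. *International Statistical Review*, 69(2):213–248, 2001.

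Neil Walton and Yuqing Zhang. Perturbed pricing. arXiv:2010.12300, 2020.

Yining Wang and Boxiao Chen. Tight regret bounds in contextual pricing with semi-parametric demand learning. SSRN 5133677, 2025.

Yining Wang, Boxiao Chen, and David Simchi-Levi. Multimodal dynamic pricing. *Management Science*, 67(10):6136–6152, 2021.

Yuhong Yang and Andrew Barron. Information-theoretic determination of minimax rates of convergence. *The Annals of Statistics*, 27(5):1564–1599, 1999.

Yinglun Zhu and Paul Mineiro. Contextual bandits with smooth regret: Efficient learning in continuous action spaces. In *International Conference on Machine Learning*, 2022.

## A OTHER RELATED WORKS

**Dynamic Pricing.** The exponent $\frac{\beta+1}{2\beta+1}$ is the minimax exponent for non-contextual pricing without shape constraints (Wang et al., 2021). In the semi-parametric model, Fan et al. (2024) obtained the exponent $\frac{2\beta+1}{4\beta-1}$, and Chai et al. (2026) obtained faster rates under a feature diversity condition.

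Perturbing the greedy price is a familiar device when demand is parametric in the price (den Boer & Zwart, 2014; Keskin & Zeevi, 2014; Walton & Zhang, 2020; Bu et al., 2022). Our balance between $Ts^2$ and $s^{-2}\mathrm{Err}(T)$ is the one used there. In those models a perturbation at a single scale suffices. Assumption 3 allows the revenue to be flat around a suboptimal price, which is why (4) explores at every scale above $s$.

**Bandits and Online Regression.** Foster & Rakhlin (2020), building on Abe & Long (1999), bound the regret of each round by an exploration cost plus a multiple of the squared forecast error. In the language of Foster et al. (2021), Proposition 6 bounds a decision-estimation coefficient. That paper treats concave rewards, among other classes. Zhu & Mineiro (2022) combine an atom at the greedy action with a density on the other actions. Their density depends on the forecast reward gap and their benchmark is smoothed, whereas (4) depends only on distance and we compete with the best price. Exploring at all scales around an estimated optimum is an idea from convex bandits (Bubeck et al., 2015; Bubeck & Eldan, 2016).

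The techniques of Appendix B are standard. See Cesa-Bianchi & Lugosi (2006, Chapter 3) for the potential argument and Yang & Barron (1999) for aggregation over a net.

## B PROOFS OF LEMMA 4 AND PROPOSITION 5

### B.1 Proof of Lemma 4

**Counting.** The balls of radius $C_\theta/(2T)$ around the points of $\Theta$ are disjoint and lie in a ball of radius $C_\theta+C_\theta/(2T)$. Comparing volumes gives $|\Theta|\le(2T+1)^d$. Since $|\mathcal W|=(2T^2+1)^n$ and $n\lesssim M$, we get $\log|\mathcal F|\lesssim(M+d)\log T$.

**Bounding the Taylor coefficients.** Write $Q_v(z)=\sum_{k=0}^\ell a_k(v)(z/V)^k$. By Assumption 2, $|Q_v|\le1+L_g(2V)^\beta$ on $[-V,V]$. All norms on the polynomials of degree at most $\ell$ are equivalent. Hence there is $B=B(\beta,L_g,V)\ge L_g$ such that $|a_k(v)|\le B$ and $|Q_v'(v)|\le B$ for all $k$ and all $v\in[-V,V]$.

It follows that $g$ is $B$-Lipschitz. For $\beta>1$ this holds because $g'(v)=Q_v'(v)$, and for $\beta=1$ it is immediate from Assumption 2.

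**Approximating $f_*$.** Let $w_{jk}$ be $a_k(z_j)$ rounded toward zero to a multiple of $1/T$. The $\psi_j(z)$ sum to one and vanish when $|z-z_j|\ge h$. So for $z\in[-V,V]$,

$$
|w^\top\phi(z)-g(z)|\le\sum_{j=0}^M\psi_j(z)\Big(|Q_{z_j}(z)-g(z)|+\frac{\ell+1}T\Big)\le L_gh^\beta+\frac{\ell+1}T.
$$

By maximality of $\Theta$, some $\theta\in\Theta$ has $\|\theta-\theta_*\|\le C_\theta/T$. The points $p-\mathsf c^\top\theta$ and $p-\mathsf c^\top\theta_*$ lie in $[-V,V]$ and differ by at most $V/T$. Therefore

$$
|w^\top\phi(p-\mathsf c^\top\theta)-f_*(\mathsf c,p)|\le L_gh^\beta+\frac{\ell+1+BV}T\lesssim M^{-\beta}+\frac1T\le2\sqrt{\frac MT},
$$

where the last step uses $M^{2\beta+1}\ge T$. $\square$

### B.2 Proof of Proposition 5

If $T<B$, then $\mathrm{Err}(T)\le T<B$ and the claim holds. Assume $T\ge B$, so that the vector $w$ of Lemma 4 lies in $\mathcal W$. Clipping cannot increase the distance to $f_*\in[0,1]$. Hence some fixed $f^\circ\in\mathcal F$ satisfies $|f^\circ-f_*|^2\lesssim M/T$ at all admissible $(\mathsf c,p)$.

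For $y\in\{0,1\}$, the function $a\mapsto e^{-(a-y)^2/2}$ is concave on $[0,1]$, since its second derivative is $((a-y)^2-1)e^{-(a-y)^2/2}\le0$. By Jensen's inequality,

$$
\frac{W_{t+1}}{W_t}=\sum_{f\in\mathcal F}q_t(f)\,e^{-(f(x_t)-y_t)^2/2}\le e^{-(\widehat f_t(x_t)-y_t)^2/2}.
$$

We have $W_1=|\mathcal F|$ and $W_{T+1}\ge\exp\big(-\frac12\sum_{t\le T}(f^\circ(x_t)-y_t)^2\big)$. Multiplying over $t$ and taking logarithms gives

$$
\sum_{t=1}^T(\widehat f_t(x_t)-y_t)^2\le\sum_{t=1}^T(f^\circ(x_t)-y_t)^2+2\log|\mathcal F|.\tag{6}
$$

If $a$ is a bounded random variable determined by $(\mathcal H_t,p_t)$, then (2) gives

$$
\mathbb E(a-y_t)^2=\mathbb E(a-f_*(x_t))^2+\mathbb E(f_*(x_t)-y_t)^2.\tag{7}
$$

Take expectations in (6), and apply (7) with $a=\widehat f_t(x_t)$ and with $a=f^\circ(x_t)$. The last term of (7) cancels, leaving

$$
\mathrm{Err}(T)\le\mathbb E\sum_{t=1}^T(f^\circ(x_t)-f_*(x_t))^2+2\log|\mathcal F|\lesssim M+(M+d)\log T.\qquad\square
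$$

## C PROOF OF PROPOSITION 6

Write $\pi:=\pi_{\widehat p,s}$, $D:=|\widehat p-p^\star|$ and $\Delta:=\widehat R-R$.

**Bounding the regret by $D^2$.** By (4), $\mathbb E|p-\widehat p|^2\le s^2\log_+(p_{\max}/s)$. The upper bound in (5) and the inequality $|p-p^\star|^2\le2D^2+2|p-\widehat p|^2$ then give

$$
\mathbb E\big[R(p^\star)-R(p)\big]\le L_rD^2+L_rs^2\log_+\frac{p_{\max}}s.\tag{8}
$$

If $D\le2s$, this proves the proposition. Assume from now on that $D>2s$.

**Bounding $D^2$ by the forecast error.** Let $\rho:=\frac12\sqrt{\sigma_r/L_r}\le\frac12$. Let $J\subset[0,p_{\max}]$ be the interval of length $\rho D$ that starts at $p^\star$ and extends toward $\widehat p$. Every $p\in J$ has $s<D/2\le|p-\widehat p|\le D$. Hence $\widehat p\notin J$, and by (4),

$$
\frac{\rho s^2}{2D^2}\le\pi(J)\le\frac12\le\pi(\{\widehat p\}).\tag{9}
$$

For $p\in J$, use first $\widehat R(\widehat p)\ge\widehat R(p)$ and then both sides of (5):

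$$
\Delta(\widehat p)-\Delta(p)\ge R(p)-R(\widehat p)\ge\frac{\sigma_r}2D^2-\frac{L_r}2\rho^2D^2=\frac38\sigma_rD^2.
$$

Consequently $\Delta(\widehat p)^2+\Delta(p)^2\ge\frac12\big(\frac38\sigma_rD^2\big)^2\ge\sigma_r^2D^4/16$ on $J$. Together with (9), this yields

$$
\begin{aligned}
\mathbb E[\Delta(p)^2]&\ge\pi(\{\widehat p\})\,\Delta(\widehat p)^2+\int_J\Delta(p)^2\,\pi(dp)\\
&\ge\int_J\big(\Delta(\widehat p)^2+\Delta(p)^2\big)\,\pi(dp)\ \ge\ \frac{\rho s^2}{2D^2}\cdot\frac{\sigma_r^2D^4}{16}=\frac{\sigma_r^{5/2}s^2}{64L_r^{1/2}}\,D^2.
\end{aligned}
$$

Substituting this bound on $D^2$ into (8) completes the proof. $\square$

## D PROOF OF THEOREM 8

Fix $t$ and condition on $\mathcal H_t$. The functions $R(p):=p\,f_*(\mathsf c_t,p)=r(\mathsf c_t^\top\theta_*,p)$ and $\widehat R(p):=p\,\widehat f_t(\mathsf c_t,p)$ are then fixed. The price $\widehat p_t$ maximizes $\widehat R$, and $p_t$ has law $\pi_{\widehat p_t,s}$. Since $|\mathsf c_t^\top\theta_*|\le C_{\mathsf c}C_\theta$, Assumption 3 gives (5). Moreover,

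$$
|\widehat R(p_t)-R(p_t)|\le p_{\max}\,|\widehat f_t(x_t)-f_*(x_t)|.
$$

Apply Proposition 6, take expectations and sum over $t$:

$$
\mathrm{Regret}(T)\le L_rTs^2\Big(4+\log_+\frac{p_{\max}}s\Big)+\frac{64L_r^{3/2}p_{\max}^2}{\sigma_r^{5/2}}\cdot\frac{\mathrm{Err}(T)}{s^2}.
$$

As $s\ge T^{-1/4}$ and $p_{\max}\le V$, the factor in parentheses is $\mathcal O(\log T)$. Proposition 5 and the choice $s^2=\sqrt{(M+d)/T}$ give

$$
\mathrm{Regret}(T)\lesssim\Big(Ts^2+\frac{M+d}{s^2}\Big)\log T=2\sqrt{T(M+d)}\,\log T\lesssim\Big(T^{\frac{\beta+1}{2\beta+1}}+\sqrt{dT}\Big)\log T,
$$

where the last step uses $M\le2T^{\frac1{2\beta+1}}$. Finally, $\sqrt{dT}\le\sqrt d\,T^{\frac{\beta+1}{2\beta+1}}$, so (1) follows. $\square$

## E A FORECASTER THAT ENUMERATES ONLY $\Theta$

This appendix is not needed for Theorem 8. It uses the following bound for online ridge regression.

**Lemma 9** (Vovk, 2001; Azoury & Warmuth, 2001; see Cesa-Bianchi & Lugosi, 2006, Theorem 11.8)**.** *Let $(\phi_t,y_t)_{t\le T}$ be any sequence in $\mathbb R^n\times[-1,1]$ with $\|\phi_t\|\le X$, and set*

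$$
\widehat y_t:=\phi_t^\top\Big(I+\sum_{i\le t}\phi_i\phi_i^\top\Big)^{-1}\sum_{i<t}y_i\phi_i.
$$

*Then for every $w\in\mathbb R^n$,*

$$
\sum_{t=1}^T(\widehat y_t-y_t)^2\le\sum_{t=1}^T(w^\top\phi_t-y_t)^2+\|w\|^2+n\log\Big(1+\frac{TX^2}n\Big).
$$

For $\theta\in\Theta$, let $f_{\theta,t}(\mathsf c,p)$ be $\mathrm{clip}(\widehat y_t)$, computed from $\phi_i=\phi(p_i-\mathsf c_i^\top\theta)$ for $i<t$ and $\phi_t=\phi(p-\mathsf c^\top\theta)$. This function is continuous and is determined by the earlier rounds. In place of (3), let $\widehat f_t$ be the average of the $f_{\theta,t}$ with weights proportional to $\exp\big(-\frac12\sum_{i<t}(f_{\theta,i}(x_i)-y_i)^2\big)$.

The derivation of (6) uses only that each candidate predicts a number in $[0,1]$ in each round. It therefore holds with $f_{\theta,t}$ in place of $f^\circ$ and $|\Theta|$ in place of $|\mathcal F|$. Take $\theta$ and $w$ from Lemma 4. We have $\|w\|^2\le nB^2$ and $\|\phi(z)\|^2\le\ell+1\le n$ on $[-V,V]$, and clipping does not increase the squared loss. Lemma 9 thus gives

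$$
\sum_{t=1}^T(\widehat f_t(x_t)-y_t)^2\le\sum_{t=1}^T\big(w^\top\phi(p_t-\mathsf c_t^\top\theta)-y_t\big)^2+nB^2+n\log(1+T)+2d\log(2T+1).
$$

By (7) and Lemma 4, we again have $\mathrm{Err}(T)\lesssim(M+d)\log T$. Appendix D now applies unchanged, so Theorem 8 also holds for this forecaster, which maintains at most $(2T+1)^d$ ridge regressions of dimension $n$. $\square$
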